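# OPTIMAL STOPPING AND EXPERIMENTAL DESIGN WITH SUMMABLE SAMPLING COSTS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** An experimenter who has $m$ experiments at his disposal travels through a tree of stages, a stage being the list of experiments performed so far. He may stop at any stage $a$ and pay the value of a random variable (rv) $Z_a$. A strategy which acts on the data and stops with probability one is called a *control variable* (cv).

Haggstrom [13], extending the work of Arrow, Blackwell, and Girshick [1] and of Snell [19], constructed a rule $t^*$ for this problem. He proved (Theorems 4.1 and 4.3 of [13]) that $t^*$ is a cv of least expected loss if $Z_a\ge r_n$ at all stages with $n$ observations, where $r_n\to\infty$. For nonnegative losses this hypothesis amounts to a decomposition

$$Z_a=R_a+c_n,\qquad R_a\ge0,\qquad 0\le c_0\le c_1\le\cdots,\tag{1.1}$$

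in which $c_\infty=\lim c_n$ is infinite. Here $R_a$ may be regarded as the risk of a terminal decision and $c_n$ as the cost of the first $n$ observations. We shall show that $c_\infty$ need not be infinite. It is enough that the *unspent cost* $\delta_n=c_\infty-c_n$ tend to zero slowly, at a rate determined by $R$.

The later general existence theorems known to us either retain a divergence hypothesis or do not assert that the optimal rule stops. Novikov [18] takes a constant positive cost per observation. Bertsekas and Tsitsiklis [3] require infinite cost for stationary policies which fail to terminate. The theories in Chow, Robbins, and Siegmund [10] and, for partially ordered index sets, in [6], [15], [16], and [17] allow a stop "at infinity" or make finiteness a hypothesis. Without divergence, finiteness has been proved for particular problems, notably that of stopping $S_n/n$ ([9], [14]). Variational principles such as Stegall's [20] provide small perturbations of a function for which the minimum is attained, but do not decide whether a prescribed perturbation is among them.

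The main result of Section 3 is that every nonnegative integrable process $R$ has a sequence $\varepsilon_n\downarrow0$ with the following property: for *every* cost sequence such that $\limsup\delta_n/\varepsilon_n=\infty$, the rule $t^*$ is a minimizing cv, however its ties are broken. Haggstrom's theorem is the case $\delta_n=\infty$. Section 4 supplements this with a necessary and sufficient condition for existence, for any nonnegative integrable $Z$, and with a way of breaking ties which succeeds whenever that condition holds.

Section 5 treats Bayes problems in which the price of an observation depends on its serial number but not on the experiment. If the best fixed design of size $k$ has Bayes risk $O(1/k)$, a price proportional to $n^{-p}$ for the $n$th observation gives a minimizing cv for all $p<2$. The theorem of [13] covers $p\le1$, and the bound 2 cannot be improved.

For two simple hypotheses and $\delta_n=\kappa q^n$, we determine exactly when a Bayes solution exists for every $\kappa$. This is done for all but countably many $q$, assuming that the likelihood ratios have finite moments of all positive and negative orders. The answer involves Rényi divergences as well as Kullback–Leibler numbers. It shows that existence is not monotone in $q$, and that it can be lost when a further experiment is made available.

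**2. Preliminaries.** The model is that of [13]. Let $A$ and $A^*$ be the sets of finite and of infinite sequences from $\{1,\dots,m\}$, the empty sequence $\varnothing$ belonging to $A$. We write $|a|$ for the length of $a$, and $a\le b$ if $a$ is an initial segment of $b$. The initial segment of $a$ of length $\min(n,|a|)$ is denoted by $a^n$. On a probability space $(\Omega,F,P)$ there are $\sigma$-fields $F_a$, $a\in A$, with $F_a\subset F_b$ for $a\le b$. A *process* is a family of nonnegative, integrable, $F_a$-measurable rv's $Z_a$.

A *rule* is a map $t:\Omega\to A\cup A^*$ such that $\{t=a\}$ and $\{t\ge aj\}$ belong to $F_a$ for all $a$ and $j$. It is a cv if $|t|<\infty$ a.e., and a *design* if $|t|=\infty$ everywhere. Any rule can be *prolonged* to a design by repeating experiment 1 forever after it stops. A cv is *minimizing* if it minimizes $EZ_t$ among all cv's.

The *envelope* of $Z$ is the process
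$$X_a=\operatorname*{ess\,inf}_{t\in T_a}E(Z_t\mid F_a),$$
where $T_a$ consists of the cv's $t\ge a$. By Lemma 4.1 of [13],

$$X_a=\min\,[Z_a,\ \min_j E(X_{aj}\mid F_a)]\quad\text{a.e.}\tag{2.1}$$

Two members of $T_a$ can be pasted together along a set in $F_a$. The family under the essential infimum is therefore closed under minima, and

$$EX_a=\inf_{t\in T_a}EZ_t.\tag{2.2}$$

Given any cv $t$, we may redefine it to equal $a$ off $\{t\ge a\}$. This shows that

$$E(Z_t\mid F_a)\ge X_a\quad\text{a.e. on }\{t\ge a\}.\tag{2.3}$$

A rule $t$ is *conserving* if, for all $a$ and $j$, we have $X_a=Z_a$ a.e. on $\{t=a\}$ and $X_a=E(X_{aj}\mid F_a)$ a.e. on $\{t\ge aj\}$. Haggstrom's $t^*$ is the conserving rule which stops as soon as $X_a=Z_a$ and otherwise takes the least $j$ attaining the minimum in (2.1).

For a fixed rule $t$, let $G_n$ be the $\sigma$-field of sets $H$ such that $H\cap\{t^n=a\}\in F_a$ whenever $|a|\le n$. These $\sigma$-fields increase, and on $\{t^n=a\}$ conditioning on $G_n$ is the same as conditioning on $F_a$. The next lemma is a form of the optimality criterion of Dubins and Savage [12]; its "if" part is the argument of Theorem 4.1 of [13].

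LEMMA 2.1. *For any rule $t$, $\{X_{t^n},G_n\}$ is a submartingale, and it is a martingale if $t$ is conserving. A* cv *is minimizing if and only if it is conserving.*

PROOF. The first assertion follows from (2.1). If $t$ is a conserving cv, Fatou's lemma gives $EZ_t=E\lim X_{t^n}\le EX_\varnothing$, so $t$ is minimizing by (2.2). For any cv $t$, (2.3) gives
$$EZ_t\ge EX_{t^n}+E(Z_t-X_t;\,|t|<n)\ge EX_\varnothing .$$
If $t$ is minimizing, the outer members are equal. Then $Z_t=X_t$ a.e., and the submartingale has constant mean and is a martingale. Hence $t$ is conserving.

Three classical facts will be used.

(i) If $H$ belongs to the $\sigma$-field generated by the $G_n$, then $P(H\mid G_n)\to I_H$ a.e. (Lévy's zero-one law).

(ii) A random walk with nonconstant integrable steps of nonnegative mean is a.e. unbounded above.

(iii) If a real rv $\xi$ is not concentrated on a discrete subgroup of the line, every bounded continuous solution of $g(x)=Eg(x+\xi)$ is constant (Choquet and Deny [8]).

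**3. Minimizing control variables for convergent costs.** Let $R$ be a process, let $Z_a=R_a+c_{|a|}$ as in (1.1), and denote the envelopes of $R$ and $Z$ by $V$ and $X$. The word "conserving" refers to $Z$. When $c_\infty<\infty$, put
$$B_a=V_a+c_\infty-X_a .$$
This is what the experimenter can expect to save, compared with paying the whole amount $c_\infty$ and then sampling free of charge. The key observation is that a conserving rule can realize this saving only by stopping.

LEMMA 3.1. *Suppose $c_\infty<\infty$. Then a.e.*
$$0\le B_a\le\delta_{|a|},\qquad B_a\ge\delta_{|a|}-(R_a-V_a).\tag{3.1}$$
*If $t$ is a conserving rule, then*
$$B_{t^n}\le\delta_n\,P(|t|<\infty\mid G_n)\quad\text{a.e. on }\{|t|\ge n\}.\tag{3.2}$$

PROOF. The inequalities $V_a+c_{|a|}\le X_a\le V_a+c_\infty$ and $X_a\le Z_a$ give (3.1). By Lemma 2.1, $V_{t^n}$ is a submartingale and $X_{t^n}$ is a martingale. Thus $B_{t^n}$ is a bounded submartingale. Its limit is $B_t\le\delta_{|t|}$ where $t$ stops, and is 0 elsewhere because $\delta_n\to0$. Therefore $B_{t^n}\le E(\delta_{|t|}I_{\{|t|<\infty\}}\mid G_n)$, which implies (3.2).

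To measure how quickly the cost-free problem can be finished after an arbitrary beginning, define for $n\le N$
$$e(n,N)=\sup_d\ \inf_{t'}\ \{ER_{t'}-EV_{d^n}+P(|t'|>N)\}.$$
Here $d$ runs through the designs and $t'$ through the cv's with $t'\ge d^n$. This quantity is nonnegative by (2.3), and it does not involve the costs.

THEOREM 3.1. *Let $R$ be a process and let $0<\rho<1$.*

(a) *There are integers $0\le n_0<n_1<\cdots$ such that $e(n_k,n_{k+1})=O(\rho^k)$.*

(b) *Take any such integers, and suppose that the costs satisfy*
$$\limsup_{k\to\infty}\rho^{-k}\delta_{n_k}=\infty .\tag{3.3}$$
*Then every conserving rule stops a.e. In particular $t^*$ is a minimizing* cv, *and the minimizing* cv's *are precisely the conserving rules.*

PROOF. (a) It suffices to show that $e(n,N)\to0$ as $N\to\infty$, for each $n$. Given $\eta>0$, use (2.2) to choose $t_a\in T_a$ for $|a|=n$ so that $\sum_a(ER_{t_a}-EV_a)<\eta$. For a design $d$, let $t'=t_a$ on $\{d^n=a\}$. This is a cv, and since $E(R_{t_a}\mid F_a)\ge V_a$ we obtain
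$$e(n,N)\le\eta+\sum_{|a|=n}P(|t_a|>N).$$
The finite sum tends to 0.

(b) Let $t$ be conserving and put $p=P(|t|=\infty)$. By Lemma 2.1 we need only show that $p=0$. If $c_\infty=\infty$, this follows from $c_np\le EX_{t^n}=EX_\varnothing$.

Suppose $c_\infty<\infty$. Prolong $t$ to a design $d$, let $t'\ge d^n$ be a cv, and put $H=\{|t|\ge n\}$. On $H$ we have $d^n=t^n$, so (2.3) yields
$$E(B_{t^n};H)\ge E(\delta_{|t'|};H)-E(R_{t'}-V_{d^n};H).$$
The first expectation on the right is at least $\delta_N[p-P(|t'|>N)]$. The second is at most $ER_{t'}-EV_{d^n}$. Indeed, the complement of $H$ meets $\{d^n=a\}$ in a set of $F_a$, so its contribution is nonnegative by (2.3) applied to $R$.

Bound the left side by (3.2) and take the infimum over $t'$. The result is
$$p\,\delta_N\le(1+\delta_0)\,e(n,N)+\delta_n\,P(n\le|t|<\infty).\tag{3.4}$$

By (3.3) the sequence $x_k=\rho^{-k}\delta_{n_k}$ is unbounded. Hence there are infinitely many $k$ with $x_{k+1}>\max_{i\le k}x_i$, and along these $x_{k+1}\to\infty$. For such $k$ we have $\delta_{n_k}\le\rho^{-1}\delta_{n_{k+1}}$. Taking $n=n_k$ and $N=n_{k+1}$ in (3.4) gives
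$$p\le O(1/x_{k+1})+\rho^{-1}P(n_k\le|t|<\infty).$$
Both terms tend to 0, so $p=0$.

COROLLARY 3.1. *For every process $R$ there are positive numbers $\varepsilon_n\downarrow0$ such that the conclusion of Theorem* 3.1(b) *holds for all cost sequences with $\limsup\delta_n/\varepsilon_n=\infty$. These include all sequences with $c_\infty=\infty$, and sequences with $c_\infty$ arbitrarily small.*

PROOF. Take $n_0=0$ in part (a), and put $\varepsilon_n=\rho^k$ for $n_k\le n<n_{k+1}$. Since $\delta_n$ is nonincreasing, the hypothesis implies (3.3). For the last assertion take $c_n=\eta(1-\varepsilon_n^{1/2})$ with any $\eta>0$.

The next criterion compares the risk and the unspent cost along individual paths.

THEOREM 3.2. *Suppose $0<\delta_n<\infty$ for all $n$.*

(a) *The conclusion of Theorem* 3.1(b) *holds if every design $d$ satisfies*
$$\liminf_{n\to\infty}\,(R_{d^n}-V_{d^n})/\delta_n<1\quad\text{a.e.}$$

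(b) *Every minimizing* cv *$t$ satisfies $(R_t-V_t)/\delta_{|t|}\le1$ a.e.*

PROOF. (a) Let $t$ be conserving. By (3.2) and Lévy's zero-one law,
$$B_{t^n}/\delta_n\to0\quad\text{a.e. on }\{|t|=\infty\}.\tag{3.5}$$
By (3.1), $\liminf(R_{t^n}-V_{t^n})/\delta_n\ge1$ a.e. on this set. The hypothesis, applied to the prolongation of $t$, shows that the set is null.

(b) By Lemma 2.1, $X_t=Z_t$. Hence $0\le B_t=\delta_{|t|}-(R_t-V_t)$.

To see the limits of these results, take any costs with $0<\delta_n<\infty$ and put $R_a=\delta_n(n+2)/(n+1)$ for $|a|=n$. Then $V=0$ and $Z_a=c_\infty+\delta_n/(n+1)$, so no cv is minimizing. Thus the strict inequality in Theorem 3.2(a) cannot be weakened, and $\varepsilon_n$ in Corollary 3.1 must depend on $R$. The illustration ending Section 5 shows that "every design" cannot be replaced by "some design."

**4. Arbitrary loss processes.** For a general process $Z$, Haggstrom observed that $t^*$ may fail to stop even though a minimizing cv exists. The difficulty can be removed by an infinitesimal sampling cost. Resolving ties by a vanishing perturbation is an idea of Blackwell [4] and Veinott [21], and Bertsekas [2] uses a vanishing constant charge per step to single out terminating policies. Here the total charge must be allowed to grow arbitrarily slowly.

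Let $0\le r_n\uparrow\infty$. For $\epsilon\ge0$ let $X^\epsilon$ be the envelope of $Z_a+\epsilon r_{|a|}$, and put $v(\epsilon)=EX^\epsilon_\varnothing$. By concavity in $\epsilon$, the quotients $D_a^\epsilon=(X_a^\epsilon-X_a)/\epsilon$ increase a.e. as $\epsilon=1/k$ decreases. Their limit $D_a$ lies in $[r_{|a|},\infty]$.

Let $t^r$ be the rule which stops as soon as $X_a=Z_a$. Otherwise it considers the indices $j$ with $E(X_{aj}\mid F_a)=X_a$, and takes the least of them that minimizes $E(D_{aj}\mid F_a)$.

THEOREM 4.1. *A process $Z$ has a minimizing* cv *if and only if $v(\epsilon)=v(0)+O(\epsilon)$ as $\epsilon\downarrow0$ for some sequence $0\le r_n\uparrow\infty$. For every such sequence, $t^r$ is a minimizing* cv.

PROOF. Suppose $t$ is minimizing. Choose increasing integers $N_k$ with $P(|t|\ge N_k)\le2^{-k}$, and let $r_n$ be the number of $k$ with $N_k\le n$. Then $Er_{|t|}<\infty$ and $v(0)\le v(\epsilon)\le v(0)+\epsilon Er_{|t|}$.

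Conversely, the condition gives $ED_\varnothing<\infty$ by monotone convergence. By (2.1),
$$D_a^\epsilon=\min\Big[r_{|a|}+\frac{Z_a-X_a}{\epsilon},\ \min_j\Big(E(D^\epsilon_{aj}\mid F_a)+\frac{E(X_{aj}\mid F_a)-X_a}{\epsilon}\Big)\Big].$$
Each of these finitely many terms increases as $\epsilon\downarrow0$. On $\{X_a<Z_a\}$ it follows that $D_a=E(D_{aj}\mid F_a)$ for the index $j$ chosen by $t=t^r$. Consequently
$$r_nP(|t|\ge n)\le ED_{t^n}=ED_\varnothing$$
for every $n$. The conserving rule $t^r$ therefore stops a.e., and Lemma 2.1 applies.

**5. Application to sequential experimental design.** Let $\theta$ be a parameter with a prior distribution, and let $Y_{jn}$ be the result of experiment $j$ if it is performed at step $n$. Given $\theta$, the vectors $(Y_{1n},\dots,Y_{mn})$, $n\ge1$, are independent, and the law of $Y_{jn}$ does not depend on $n$. Let $F_a$ be generated by the observations made on the way to $a$.

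The terminal loss is nonnegative. We assume that a Bayes terminal decision exists at each stage, with integrable posterior risk $R_a$. The first $n$ observations cost $c_n$ in all. A Bayes solution, which is required to stop a.e., then corresponds to a minimizing cv for (1.1). Let $b_k=\min_{|a|=k}ER_a$ be the Bayes risk of the best fixed design of size $k$.

THEOREM 5.1. *The rule $t^*$ is a minimizing* cv *if, for some $\nu>0$, either*

(a) *$b_k=O(k^{-\nu})$ and $\limsup n^\nu\delta_n=\infty$, or*

(b) *$b_k=O(e^{-\nu k})$ and $\limsup e^{2\nu\sqrt n}\,\delta_n=\infty$.*

PROOF. After the first $n$ steps of any design, carry out the best fixed design of size $k$ and stop. A decision based on the last $k$ observations alone achieves risk $b_k$. Since $V\ge0$, we obtain $e(n,n+k)\le b_k$. Now apply Theorem 3.1, with $n_k=2^k$ and $\rho=2^{-\nu}$ in case (a), and with $n_k=k^2$ and $\rho=e^{-2\nu}$ in case (b). In each case (3.3) follows from the monotonicity of $\delta_n$.

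For example, in estimation with squared error we have $b_k=O(1/k)$ as soon as one experiment supplies an unbiased estimate with finite Bayes risk. If the $n$th observation costs $\kappa n^{-p}$, part (a) gives a Bayes solution for all $p<2$ and $\kappa>0$. On the other hand, for a standard normal prior and normal $(\theta,1)$ observations, the risk after $n$ observations is $1/(n+1)$. If $p\ge2$ and $\kappa<\frac12$, the loss (1.1) decreases strictly with $n$, and there is no Bayes solution.

We turn to the testing problem studied in [13]. There are two simple hypotheses. The prior probability of $H_0$ is $\lambda\in(0,1)$, and rejecting $H_i$ when it is true costs $w_i>0$. At posterior probability $\pi$ of $H_0$, the risk is $h(\pi)=\min[w_0\pi,w_1(1-\pi)]$. We take
$$c_n=\kappa(1-q^n),\qquad \kappa>0,\qquad q=e^{-\beta},\qquad\beta>0 .$$

Write $P_i$ and $E_i$ for probability and expectation under $H_i$. For each experiment the two laws are assumed distinct and mutually absolutely continuous. Let $\ell_j$ be the log likelihood ratio of $H_0$ to $H_1$ for one trial of experiment $j$. Put
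$$I_0(j)=E_0\ell_j,\quad I_1(j)=-E_1\ell_j,\quad M_{0j}(\alpha)=E_1e^{\alpha\ell_j},\quad M_{1j}(\alpha)=E_0e^{-\alpha\ell_j},$$
and assume that $M_{ij}(\alpha)$ is finite for all real $\alpha$. Experiments whose $\ell_j$ have the same law under $H_1$, and hence under $H_0$, are interchangeable, so we suppose these laws all different.

For $i=0,1$, let $\alpha_i>1$ be the root, if there is one, of
$$\max_j\,q^{\alpha}M_{ij}(\alpha)=1 .\tag{5.1}$$
The function $\max_jM_{ij}(\alpha)^{1/\alpha}$ equals 1 at $\alpha=1$ and increases continuously and strictly thereafter. Thus there is at most one root, and there is none exactly when $(-1)^i\ell_j\le\beta$ a.e. for all $j$.

Call $q$ *regular* if, whenever $\alpha_i$ exists, the maximum in (5.1) at $\alpha_i$ is attained by a single index $j_i$, and $(-1)^i\ell_{j_i}-\beta$ is not concentrated on a discrete subgroup of the line. Thus $j_i$ is the experiment with the greatest Rényi divergence of order $\alpha_i$ of $H_i$ from the other hypothesis.

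All but countably many $q$ are regular. First, for $j\ne k$ the functions $M_{ij}$ and $M_{ik}$ are distinct and analytic, so they agree at only countably many $\alpha$, and each $\alpha$ determines $q$ through (5.1). Second, fix points $x\ne y$ in the support of $(-1)^i\ell_j$. Concentration on a discrete subgroup requires $(x-\beta)/(x-y)$ to be rational.

When both roots exist, put
$$\sigma=\alpha_0+\alpha_1-1,\qquad\gamma=\beta(\alpha_0-\alpha_1)/\sigma ,$$
and note that $|\gamma|<\beta$.

THEOREM 5.2. *In the testing problem just described, let $q$ be regular.*

(a) *Suppose that $\alpha_0$ and $\alpha_1$ exist and*
$$I_0(j_0)\ge\beta,\qquad I_1(j_1)\ge\beta,\qquad -I_1(j_0)\le\gamma\le I_0(j_1).\tag{5.2}$$
*Then $t^*$ is a minimizing* cv *for all $\lambda$, $w_0$, $w_1$, and $\kappa$.*

(b) *In every other case, and for any $\lambda,w_0,w_1$, there is no minimizing* cv *when $\kappa$ is sufficiently small.*

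The proof requires some notation and two lemmas. Interchanging the hypotheses interchanges the subscripts 0 and 1 and changes the signs of $\ell_j$ and $\gamma$; we shall use this symmetry. Constants may depend on the experiments, $q$, $w_0$, and $w_1$, but not on $\lambda$ or $\kappa$. Put $w=\min(w_0,w_1)$.

A *state* is a pair $s=(\pi,\delta)$, consisting of a posterior probability and an unspent cost. Put
$$L=\log\frac{\pi}{1-\pi},\qquad z_0=\delta e^{L},\qquad z_1=\delta e^{-L},\qquad\|s\|=\max(z_0,z_1)\ge\delta .$$
Experiment $j$ adds $\ell_j$ to $L$ and multiplies $\delta$ by $q$. Starting from $s$, let $s_a$, $\pi_a$, and $L_a$ be the values reached at stage $a$. Let $E_s=\pi E_0+(1-\pi)E_1$ and $Q_jf(s)=E_sf(s_{(j)})$. By Bayes' formula, every nonnegative $F_a$-measurable $\varphi$ satisfies
$$E_s(\pi_a\varphi)=\pi E_0\varphi,\qquad E_s((1-\pi_a)\varphi)=(1-\pi)E_1\varphi.\tag{5.3}$$

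Define
$$B^{(0)}=\delta-h(\pi),\qquad B^{(N+1)}=\max[B^{(0)},\max_jQ_jB^{(N)}].$$
These functions increase to a limit $B\le\delta$, and $B=\max[\delta-h,\max_jQ_jB]$. Repetition of any one experiment drives the expected risk to zero, so $B\ge0$ and $V=0$. Since $Z$ is bounded, its envelope is the limit of those of the truncated problems (Theorem 4.4 of [13]). Backward induction therefore gives $B_a=B(s_a)$, the initial state being $(\lambda,\kappa)$.

It follows that a conserving rule stops only where $B=\delta-h$, and uses experiment $j$ only where $B=Q_jB$. Since $\delta\le2\|s\|\min(\pi,1-\pi)$, we have $\delta-h<0$ when $\|s\|<w/2$. Hence

$$\text{a conserving rule does not stop where }\|s\|<w/2.\tag{5.4}$$

In the two lemmas, $q$ is regular and both roots exist. The first compares $B$ with two one-sided problems, which for a single experiment are of the type solved by Darling, Liggett, and Taylor [11].

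LEMMA 5.1. *There are constants $C_0,C_1>0$ and a bounded nondecreasing function $\chi$ with $\chi(0+)=0$ such that the following holds. If*
$$\Phi_0=C_0(1-\pi)z_0^{\alpha_0},\qquad\Phi_1=C_1\pi z_1^{\alpha_1},\qquad\Delta=\chi(\|s\|)(\Phi_0+\Phi_1),$$
*then at every state with $\delta\le w/2$,*
$$\max(\Phi_0,\Phi_1)-\Delta\le B\le\Phi_0+\Phi_1+\Delta.\tag{5.5}$$

PROOF. Write $\alpha=\alpha_0$ and $\xi_j=\ell_j-\beta$. For $z>0$ put
$$u^{(0)}(z)=(z-1)^+,\qquad u^{(N+1)}(z)=\max[(z-1)^+,\ \max_jE_1u^{(N)}(ze^{\xi_j})].$$
These functions are convex and nondecreasing, and they increase with $N$ to a limit $u$. Because $E_1e^{\xi_j}=q$ and $E_1e^{\alpha\xi_j}\le1$, induction gives $u(z)\le\min(z,z^\alpha)$.

We first show that $f(x)=e^{-\alpha x}u(e^x)$ has a positive limit at $-\infty$. The function $f$ is bounded, is not identically zero, and vanishes at $+\infty$. It is Lipschitz, since convexity gives $0\le zu'(z)\le u(2z)\le(2z)^\alpha$.

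Let $\xi$ have the law of $\xi_{j_0}$ under the probability measure $e^{\alpha\xi_{j_0}}dP_1$. Then $f(x)\ge Ef(x+\xi)$. Also $0<E\xi<\infty$, since the convex function $y\mapsto\log E_1e^{y\xi_{j_0}}$ is negative at 1 and zero at $\alpha$. The bounded function
$$J(x)=E\int_x^{x+\xi}f(y)\,dy$$
has the Lipschitz derivative $J'(x)=Ef(x+\xi)-f(x)\le0$. Therefore $J(-\infty)$ exists and $J'(x)\to0$ as $x\to-\infty$.

Any sequence $x_k\to-\infty$ has a subsequence along which $f(x_k+\cdot)$ converges locally uniformly, say to $g$. Then $g(x)=Eg(x+\xi)$, so $g$ is constant by the Choquet–Deny theorem. The constant must be $J(-\infty)/E\xi$. Thus $f(-\infty)$ exists and has this value. If it were zero, the monotone function $J$ would vanish at both ends and hence everywhere. Then $f$ itself would be constant by the same theorem, which is false. So $f(-\infty)>0$.

For $v>0$ put $U_0^v(s)=v(1-\pi)u(z_0/v)$, and define $U_1^v$ symmetrically. By (5.3), $U_0^v$ is the limit of the recursion defining $B$, with $(\delta\pi-v(1-\pi))^+$ in place of $\delta-h$. In particular $Q_jU_i^v\le U_i^v$.

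Now $B\ge(\delta\pi-w_1(1-\pi))^+$ and $B\ge Q_jB$. Induction and symmetry give
$$B\ge\max(U_0^{w_1},U_1^{w_0}).\tag{5.6}$$
In the other direction, let $0<\eta<w$. The set $\{\delta\le\eta\}$ is never left, and on it
$$\delta-h\le(\delta\pi-(w_1-\eta)(1-\pi))^++(\delta(1-\pi)-(w_0-\eta)\pi)^+ .$$
Induction on $B^{(N)}$ gives $B\le U_0^{w_1-\eta}+U_1^{w_0-\eta}$ on this set. At a given state we use this bound with $\eta=\delta$.

Finally,
$$U_0^v=v^{1-\alpha}f(\log(z_0/v))\,(1-\pi)z_0^\alpha .$$
Take $C_0=w_1^{1-\alpha}f(-\infty)$. The ratios of $U_0^{w_1}$ and $U_0^{w_1-\delta}$ to $\Phi_0$ are then bounded for $\delta\le w/2$, and they tend to 1 as $\|s\|\to0$. The same holds on the other side, and (5.5) follows.

We record some properties of these functions. By (5.3),
$$Q_j\Phi_i=q^{\alpha_i}M_{ij}(\alpha_i)\,\Phi_i.\tag{5.7}$$
The factor is 1 for $j=j_i$ and is less than 1 otherwise. Put $W=\log(\Phi_0/\Phi_1)$. Then
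$$W=\text{const}+\sigma[L+(\gamma/\beta)\log\delta],\qquad z_0=\text{const}\cdot e^{W/\sigma}\delta^{1-\gamma/\beta},\tag{5.8}$$
so experiment $j$ adds $\sigma(\ell_j-\gamma)$ to $W$.

The function $\Psi=(\Phi_0\Phi_1)^{1/2}$ is a constant times $1-\pi$ times powers of $\delta$ and $e^L$. By (5.3), $Q_j$ multiplies it by a constant. By (5.7) and the Schwarz inequality, which is strict because $\ell_j$ is not constant, there is a $\zeta<1$ with
$$Q_j\Psi\le\zeta\Psi\quad\text{for all }j.\tag{5.9}$$
Lastly, for each fixed $N$,
$$\sum_{|a|\le N}E_s\Delta(s_a)=o(\Phi_0(s)+\Phi_1(s))\quad\text{as }\|s\|\to0.\tag{5.10}$$
To see this, put $S=L_a-L$, whose law under $P_1$ does not depend on $s$. By (5.3),
$$E_s[\chi(\|s_a\|)\Phi_0(s_a)]\le\Phi_0(s)\,E_1[e^{\alpha_0S}\chi(\|s\|e^{|S|})].$$
The last expectation tends to 0 by dominated convergence, and $\Phi_1$ is treated likewise.

LEMMA 5.2. *There are $K>0$ and $0<\epsilon<w/2$ such that, at states with $\|s\|\le\epsilon$, a conserving rule uses $j_0$ if $W\ge K$ and uses $j_1$ if $W\le-K$.*

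PROOF. Stopping is excluded by (5.4). Let $\rho<1$ bound the factors in (5.7) for $j\ne j_i$, and choose $K>0$ with $\rho+e^{-K}<1$. Suppose $W\ge K$ and $j\ne j_0$. By (5.5), (5.7), and (5.10), as $\|s\|\to0$,
$$Q_jB\le(\rho+e^{-K}+o(1))\Phi_0,\qquad B\ge(1-o(1))\Phi_0 .$$
Hence $Q_jB<B$ for small $\|s\|$. The other case is symmetric.

PROOF OF THEOREM 5.2. (a) Under $t^*$ the successive states $s_n$ form a Markov chain, up to the time of stopping. If $\pi\ge\frac12$, then $\|s\|=z_0$, and (5.6) gives
$$B/\delta\ge u(z)/(2z),\qquad z=\|s\|/w_1 .$$
The ratio $u(z)/z$ is nondecreasing by convexity, and it is positive since $f(-\infty)>0$. A symmetric bound holds if $\pi\le\frac12$. It follows from (3.5) that
$$\|s_n\|\to0\quad\text{a.e. on }\{|t^*|=\infty\}.\tag{5.11}$$

We claim that there are $\epsilon'\in(0,\epsilon]$ and $p>0$ such that the chain, started anywhere in $\{\|s\|\le\epsilon'\}$, leaves this set with $P_0$-probability at least $p$. The steps $\sigma(\ell_{j_0}-\gamma)$ have positive mean under $P_0$, because $I_0(j_0)\ge\beta>\gamma$. Choose $K'\ge K$ so that a random walk with these steps, started at $K'$, never falls below $K$ with probability at least $\frac12$. There are three ranges of starting values to consider.

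(i) Suppose $W\ge K'$. By Lemma 5.2, with probability at least $\frac12$ the rule uses $j_0$ for as long as $\|s_n\|\le\epsilon$. Under repetition of $j_0$, the steps $\ell_{j_0}-\beta$ of $\log z_0$ have nonnegative mean, so $z_0$ is a.e. unbounded. Thus the chain leaves $\{\|s\|\le\epsilon\}$ with probability at least $\frac12$.

(ii) Suppose $W<-K$. The rule uses $j_1$ until $W\ge-K$ or $\|s_n\|>\epsilon$. Since $I_0(j_1)\ge\gamma$, the steps of $W$ have nonnegative mean, and one of these events occurs a.e.

(iii) Suppose $-K\le W<K'$, so that $\Phi_0$ and $\Phi_1$ are comparable. As $\ell_{j_1}$ is not constant and $I_0(j_1)\ge\gamma$, we have $P_0(\ell_{j_1}>\gamma)>0$. Hence, for some $k$, the event $H$ that $k$ repetitions of $j_1$ raise $W$ by at least $K+\log2$ has positive probability. Let $a$ be the stage consisting of these repetitions. By (5.3),
$$E_s(\Phi_1(s_a);H)=2\eta\,\Phi_1(s)$$
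for some $\eta>0$ independent of $s$. On $H$ we have $\Phi_0(s_a)\ge2\Phi_1(s_a)$. Since $B(s)\ge E_sB(s_a)$, it follows from (5.5), (5.7), and (5.10) that
$$B(s)\ge(1+2\eta-o(1))\Phi_1(s)\quad\text{as }\|s\|\to0.\tag{5.12}$$

Fix $N$ with $e^{K'}\zeta^N\le\eta/2$. Follow $t^*$ from $s$, and let $\tau=\min(N,|t^*|)$. Then $B(s)=E_sB(s_\tau)$ and $E_s\Phi_1(s_\tau)\le\Phi_1(s)$. Comparing the upper bound in (5.5) with (5.12), and using (5.10), we find
$$E_s\Phi_0(s_\tau)\ge(2\eta-o(1))\Phi_1(s).$$
Let $\Gamma$ be the event that $\tau<N$ or $W(s_\tau)\ge K'$. Off $\Gamma$ we have $\tau=N$ and $\Phi_0(s_N)\le e^{K'/2}\Psi(s_N)$. By (5.9), the complement of $\Gamma$ contributes to the last expectation at most
$$e^{K'/2}\zeta^N\Psi(s)\le e^{K'}\zeta^N\Phi_1(s)\le\tfrac12\eta\,\Phi_1(s).$$
Therefore, if $\epsilon'$ is small enough and $\|s\|\le\epsilon'$,
$$E_s(\Phi_0(s_\tau);\Gamma)\ge\eta\Phi_1(s)\ge\eta e^{-K'}\Phi_0(s).$$
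By the first formula in (5.3), this implies
$$E_0\Big(\sum_{|b|\le N}e^{(\alpha_0-1)(L_b-L)};\ \Gamma\Big)\ge\eta e^{-K'} .$$
The sum is a $P_0$-integrable rv which does not depend on $s$. Hence $P_0(\Gamma)\ge p'$ for a constant $p'>0$. On $\Gamma$ the chain has either stopped, and so left $\{\|s\|\le\epsilon\}$ by (5.4), or has reached $W\ge K'$.

The three cases and the strong Markov property establish the claim with $p=p'/2$. Now fix $n$, and consider the event that $t^*$ never stops and $\|s_k\|\le\epsilon'$ for all $k\ge n$. Its conditional $P_0$-probability given $G_k$ is at most $1-p$ for every $k\ge n$. By Lévy's zero-one law it is $P_0$-null. Together with (5.11), this gives $P_0(|t^*|=\infty)=0$.

The other two inequalities in (5.2) give the same conclusion under $P_1$. By Lemma 2.1, $t^*$ is minimizing.

(b) By symmetry it suffices to treat three cases: $\alpha_0$ does not exist; both roots exist and $I_0(j_0)<\beta$; both roots exist and $I_0(j_1)<\gamma$. In the first case take $\epsilon=w/4$, and in the others take $\epsilon$ from Lemma 5.2.

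Let $t$ be any conserving rule, prolonged to a design, and let $\tau$ be the first $n$ with $\|s_n\|>\epsilon$. By (5.4), $t$ does not stop before $\tau$. We shall show that $P_0(\tau<\infty)\to0$ as $\kappa\to0$, uniformly in $t$. For small $\kappa$ no conserving rule is then a cv, and (b) follows from Lemma 2.1.

Under $P_0$, $z_1(s_n)$ is a nonnegative supermartingale whose initial value tends to 0 with $\kappa$. The probability that it ever exceeds $\epsilon$ therefore tends to 0. It remains to consider the event that $\tau<\infty$ and $z_0(s_\tau)>\epsilon$.

In the first case $\ell_j\le\beta$ a.e. for all $j$. Thus $z_0(s_n)$ never increases, and the event is null for small $\kappa$.

In the second case choose $y>0$ with $E_0e^{y(\ell_{j_0}-\beta)}\le1$, and let $n<\tau$. If $W(s_n)\ge K$, experiment $j_0$ is used, and the conditional mean of $z_0(s_{n+1})^y$ is at most $z_0(s_n)^y$. If $W(s_n)<K$, then by (5.8) that mean is at most $C\delta_n^{y(1-\gamma/\beta)}$ for a constant $C$, whichever experiment is used. Summing over $n$ and applying Fatou's lemma, we obtain
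$$\epsilon^yP_0(\tau<\infty,\ z_0(s_\tau)>\epsilon)\le z_0(s_0)^y+C\sum_{n\ge0}(\kappa q^n)^{y(1-\gamma/\beta)} .$$
The right side tends to 0 with $\kappa$, since $\gamma<\beta$.

In the third case $\gamma>0$, so $W(s_0)\to-\infty$ as $\kappa\to0$ by (5.8). Choose $y>0$ with $E_0e^{y\sigma(\ell_{j_1}-\gamma)}\le1$. By Lemma 5.2, $e^{yW(s_n)}$ is a $P_0$-supermartingale when stopped at the earlier of $\tau$ and the first time that $W>-K$. The probability that $W$ exceeds $-K$ at or before $\tau$ is thus at most $e^{y(W(s_0)+K)}$, which tends to 0. Where $W\le-K$, (5.8) gives $z_0\le C\kappa^{1-\gamma/\beta}$, which is less than $\epsilon$ for small $\kappa$. This completes the proof.

For a single experiment, (5.2) reduces to $\beta\le\min(I_0,I_1)$. If every experiment is symmetric in the two hypotheses, then $j_0=j_1$ and $\gamma=0$, and the condition is simply $I_0(j_0)\ge\beta$. The irregular values of $q$, and prices which differ among experiments, are not settled here.

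As an illustration, let $\mathcal E(\Lambda)$ be a binary experiment which indicates the true hypothesis with probability $\Lambda/(1+\Lambda)$. Under either hypothesis it has
$$M(\alpha)=\frac{\Lambda^\alpha+\Lambda^{1-\alpha}}{1+\Lambda},\qquad I=\frac{\Lambda-1}{\Lambda+1}\log\Lambda .$$
Let experiment 1 perform $\mathcal E(\Lambda)$ with probability $\Lambda^{-.65}$ and $\mathcal E(4)$ otherwise. Let experiment 2 perform $\mathcal E(100)$ with probability $.1$ and $\mathcal E(1)$ otherwise. The experimenter is told which component was performed, so $M$ and $I$ are the corresponding averages. Their values are as follows.

| | $I$ | $M(1.6)$ | $M(1.7)$ |
|---|---|---|---|
| Experiment 1, limit as $\Lambda\to\infty$ | .832 | 1.925 | $\infty$ |
| Experiment 2 | .451 | 2.469 | 3.387 |

Fix a large $\Lambda$ and consider regular values of $q$. For $\beta$ near $.5$ we have $e^{1.6\beta}\approx2.23$, which lies between the two values of $M(1.6)$. Hence $j_0=j_1=2$. Since $.451<\beta$, there is no Bayes solution for small $\kappa$. Yet if experiment 2 is withdrawn there is one for every $\kappa$, and the design which repeats experiment 1 makes $R_{d^n}/\delta_n\to0$ a.e. by the strong law.

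For $\beta$ near $.8$ we have $e^{1.7\beta}\approx3.90$, so $j_0=j_1=1$. Since $.832>\beta$, a Bayes solution exists for every $\kappa$, although the prices now fall faster.

The plans of Bradt and Karlin [5] and of Chernoff [7] select experiments by their Kullback–Leibler numbers, and would always prefer experiment 1. By Lemma 5.2, a conserving rule which is far from stopping, and has $|W|$ large, selects by a Rényi divergence instead. This favors a small chance of a very early decision. For $\beta$ near $.5$ the experiment so selected gathers information more slowly than the prices fall, and the rule may never stop.
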